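\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{itheorem}{Informal Theorem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cube}{\{\pm1\}^d}
\newcommand{\Rn}{$\mathcal{R}$-norm}
\newcommand{\rn}[1]{\|#1\|_{\mathcal{R}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{\textbf{Tight trade-offs between intrinsic dimensionality and\\ the $\mathcal{R}$-norm for parity}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ardeshir, Hsu, and Sanford showed that fitting $d$-bit parity with a two-layer ReLU network costs \Rn{} $\Theta(d)$, but $\Theta(d^{3/2})$ if the network depends on only one direction. We determine the cost for every number of directions: with $k$ of them it is $\Theta(d^{3/2}/\sqrt k)$, for both exact and uniformly approximate interpolation. Thus any interpolant within a constant factor of optimal has intrinsic dimension $\Omega(d)$. We also solve the unconstrained problem exactly. Its value is $(\sqrt{2\pi}+o(1))d$, and we list all of its solutions. Each has at least $2^{d-2}$ neurons, and for $d\ge4$ each uses all $d$ directions equally.
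\end{abstract}

\section{Introduction}

The \Rn{} \cite{sess,owss} is the complexity measure that weight decay induces on functions computed by two-layer ReLU networks of unrestricted width. It adapts to targets that depend on a few linear projections of the input \cite{bach}. It is therefore natural to ask how many projections its minimizers use.

We study this question for the parity function $\chi(x)=x_1\cdots x_d$ and the problems
\begin{align}
&\inf_g\ \rn{g}\quad\text{s.t.}\quad g(x)=\chi(x)\quad\forall x\in\cube, \tag{VP}\label{vp}\\
&\inf_g\ \rn{g}\quad\text{s.t.}\quad |g(x)-\chi(x)|\le\epsilon\quad\forall x\in\cube. \tag{$\epsilon$-VP}\label{evp}
\end{align}
On the cube, parity is a function of the single projection $x_1+\dots+x_d$. Nevertheless, the main structural theorem of Ardeshir, Hsu, and Sanford \cite{ahs} says that \eqref{vp} has value $\Theta(d)$, while ridge functions need $\Theta(d^{3/2})$. So minimizers use more than one direction. That theorem leaves open whether two directions, or $\log d$, or $\sqrt d$, would be enough.

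\paragraph{Key message.}
They would not be. Using $k$ directions saves a factor of order $\sqrt k$ and no more, all the way up to $k=d$. Although the data have a one-dimensional description, the \Rn{} selects networks of the largest possible dimension and of exponential width.

\subsection{Our contributions}

A function is \emph{$k$-index} if it depends only on a $k$-dimensional linear projection of its input. Ridge functions are the case $k=1$.

\begin{itheorem}[The price of low dimension]
For every $k\in[d]$ and $\epsilon\in[0,1)$, the value of \eqref{evp} over $k$-index functions is $\Theta\bigl((1-\epsilon)d^{3/2}/\sqrt k\bigr)$, with absolute implied constants.
\end{itheorem}

This is proved in Section~\ref{sec:trade}. The two estimates of \cite{ahs} are the cases $k=1$ and $k=d$. The lower bound is robust: it holds with $k$ replaced by an effective rank of the weights, and it needs only a positive margin at every vertex.

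\begin{itheorem}[The exact solutions]
The value of \eqref{vp} is
\[
R^\star:=2^{d-1}\sqrt d\Big/\binom{d-2}{\lfloor d/2\rfloor-1}=(\sqrt{2\pi}+o(1))\,d ,
\]
and its value over ridge functions is $2(d-1)\sqrt d$. The solutions of \eqref{vp} and \eqref{evp} form an explicit polytope. All have width at least $2^{d-2}$, and for $d\ge4$ their weights are isotropic.
\end{itheorem}

The ridge value is found in Section~\ref{ssec:ridge} and the rest in Section~\ref{sec:exact}. It follows that minimum-\Rn{} interpolation needs $\Theta(d2^d)$ random examples to reproduce the values of parity exactly. In Section~\ref{sec:general} we apply the lower bound to Schatten-norm penalties and to the cosine datasets of \cite{ahs}.

\subsection{Related work}

\paragraph{The variational problem for parity.}
The closest work is \cite{ahs}, from which we take the problem and the use of second differences on two-dimensional faces of the cube. To our knowledge its bounds have remained the best available; see the recent account in \cite{census}. For $k\ge2$, the only lower bound it gives is the unconstrained $\Omega(d)$. Its Appendix~D.2 averages random sawtooth functions to obtain $k$-index $\epsilon$-approximations of norm $O(d^{3/2}/\sqrt{\epsilon k})$, in a range of $k$ depending on $\epsilon$. So the order of our upper bound was known for constant $\epsilon$. The new part of the upper bound is that it holds uniformly in $\epsilon$, including $\epsilon=0$.

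\paragraph{Exact maximum-margin networks.}
Morwani et al.\ \cite{morwani} characterize maximum-margin networks for parity with a monomial activation, by finding the neurons that correlate best with the target. Section~\ref{sec:exact} follows the same plan for ReLU. There the needed estimate comes from the Littlewood--Offord theorem of Erd\H{o}s \cite{erdos}.

\paragraph{Slicing the hypercube.}
The $\Omega(d)$ bound of \cite{ahs} uses O'Neil's bound \cite{oneil} on the number of edges that a hyperplane cuts. Work on slicing all edges of the cube \cite{yy,klein,slice} replaces a uniform edge by one whose law is adapted to the hyperplanes, and we borrow that idea. Those results count hyperplanes, and do not bound their rank or weight. Indeed, $d$ parallel hyperplanes slice every edge.

\paragraph{Low-rank biases.}
Parkinson, Ongie, and Willett \cite{pow} show that extra linear layers turn weight decay into a Schatten penalty, which favors few directions. Section~\ref{sec:general} finds the exponent at which ridge functions become competitive for parity.

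\section{Preliminaries}

\subsection{Notation}

Throughout, $d\ge2$ and $\Omega=\{x\in\R^d:\|x\|_2\le\sqrt d\}$. Inner products $\langle f,g\rangle$ and expectations over $\cube$ use the uniform distribution. We write $\chi_S(x)=\prod_{i\in S}x_i$ and $\hat f(S)=\langle f,\chi_S\rangle$. A function $g$ has \emph{margin} $\gamma>0$ if $\chi g\ge\gamma$ on the cube. Every feasible point of \eqref{evp} has margin $1-\epsilon$.

Let $r_{w,b}(x)=\max\{w^\T x+b,0\}$. For a compactly supported finite signed measure $\mu$ on $\R^d\times\R$, let $|\mu|$ be its variation measure and $\|\mu\|$ the mass of $|\mu|$. Put
\[
g_\mu=\int r_{w,b}\,d\mu,\qquad M_\mu=\int ww^\T\,d|\mu| .
\]

\subsection{\Rn{} of $k$-index functions}

We say that $\mu$ \emph{represents} $g\colon\Omega\to\R$ if $\mu$ is supported on $\mathbb S^{d-1}\times[-\sqrt d,\sqrt d]$ and $g-g_\mu$ is affine on $\Omega$. The \Rn{} $\rn g$ is the infimum of $\|\mu\|$ over such measures. When finite, it is attained: take a weak-$*$ limit, and note that pointwise limits of affine functions are affine. Taylor's formula with integral remainder shows that, for $\psi\in C^2(\R)$,
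\begin{equation}\label{eq:ridge}
\rn{x\mapsto\psi(v^\T x+c)}\le\|v\|_2\int_\R|\psi''| .
\end{equation}

Formally, $g$ is $k$-index if $g(x)=g(Px)$ on $\Omega$ for an orthogonal projection $P$ of rank at most $k$. Let $R_k(d,\epsilon)$ be the value of \eqref{evp} over $k$-index functions.

\begin{lemma}\label{lem:proj}
If $g(x)=g(Px)$ on $\Omega$ and $\rn g<\infty$, then $g$ is represented by a measure $\mu$ with $\|\mu\|=\rn g$ whose weights $w$ all lie in the range of $P$.
\end{lemma}
\begin{proof}
Substitute $Px$ for $x$ in an optimal representation, so that $r_{w,b}$ becomes $r_{Pw,b}$. If $|b|\ge\sqrt d\,\|Pw\|_2$, this neuron is affine on $\Omega$. Otherwise it is $\|Pw\|_2\le1$ times a neuron with unit weight in the range of $P$ and bias in $[-\sqrt d,\sqrt d]$.
\end{proof}

\subsection{Second differences of a neuron}

Let $\Delta_iF(x)$ be the value of $F$ with $x_i$ set to $1$, minus its value with $x_i$ set to $-1$. For $i\ne j$, the operator $\Delta_i\Delta_j$ annihilates affine functions. Hence, if $g_\mu$ plus some affine function has margin $\gamma$, then
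\begin{equation}\label{eq:face}
4\gamma\le\int|\Delta_i\Delta_jr_{w,b}(x)|\,d|\mu|\qquad\text{for all }x\in\cube,\ i\ne j .
\end{equation}
Writing $\Delta_ir_{w,b}$ as the integral of a derivative gives
\begin{equation}\label{eq:trap}
|\Delta_i\Delta_jr_{w,b}(x)|=\int_{-|w_i|}^{|w_i|}\one\Bigl\{-|w_j|<t+b+\sum_{l\ne i,j}w_lx_l\le|w_j|\Bigr\}\,dt .
\end{equation}

\section{Optimal $k$-index parity interpolants have \Rn{} $\Theta(d^{3/2}/\sqrt k)$}\label{sec:trade}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that for all $d\ge2$, $k\in[d]$, and $\epsilon\in[0,1)$,
\[
\frac{2(d-1)\sqrt d}{1+\sqrt k}\ \le\ \frac{R_k(d,\epsilon)}{1-\epsilon}\ \le\ C\,\frac{d^{3/2}}{\sqrt k}.
\]
\end{theorem}

\subsection{Every $k$-index parity interpolant has \Rn{} $\Omega(d^{3/2}/\sqrt k)$}

We prove a stronger inequality, in which the weights need not be unit vectors.

\begin{theorem}\label{thm:nuc}
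Let $\mu$ be a compactly supported finite signed measure on $\R^d\times\R$. If $g_\mu$ plus some affine function has margin $\gamma$, then
\[
\sqrt{\|\mu\|}\,\Bigl(\tr M_\mu^{1/2}+\sqrt{\tr M_\mu}\Bigr)\ \ge\ 2\gamma(d-1)\sqrt d .
\]
\end{theorem}

For unit weights we have $\tr M_\mu=\|\mu\|$, so the left side equals $\|\mu\|(1+\sqrt{k_{\rm eff}})$, where
\[
k_{\rm eff}:=(\tr M_\mu^{1/2})^2/\tr M_\mu\le\operatorname{rank}M_\mu .
\]
With Lemma~\ref{lem:proj}, this gives the lower bound in Theorem~\ref{thm:main}.

The proof averages \eqref{eq:face} over faces read off from the signs of a Gaussian vector. Its covariance is large along the weights of the network, which makes any one neuron unlikely to bend on the chosen face. The following integration by parts quantifies this.

\begin{lemma}\label{lem:gauss}
Let $f$ be the density of $N(0,\Gamma)$ on $\R^n$, with $\Gamma\succ0$. For every $F\colon\{\pm1\}^n\to[0,1]$ and $v\in\R^n$,
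\[
\sum_{i=1}^n v_i\int_{\{y_i=0\}}(\Delta_iF)(\sign y)\,f(y)\ \le\ \sqrt{\frac{v^\T\Gamma^{-1}v}{2\pi}} .
\]
\end{lemma}
\begin{proof}
Integrating over $y_i>0$ and $y_i<0$ separately shows that the $i$-th integral equals $-\int_{\R^n}F(\sign y)\,\partial_if(y)\,dy$. The sum is therefore $\E[F(\sign Y)Z]$, where $Y\sim N(0,\Gamma)$ and $Z=v^\T\Gamma^{-1}Y$. This is at most $\E\max\{Z,0\}$, and $Z\sim N(0,v^\T\Gamma^{-1}v)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nuc}]
\textbf{(Step 1: from faces to edges.)} Fix a neuron $r=r_{w,b}$ and define
\[
F_j(x)=\frac12\int_{-1}^1\one\Bigl\{w_jt+b+\sum_{l\ne j}w_lx_l>0\Bigr\}\,dt\in[0,1].
\]
Then $\Delta_jr=2w_jF_j$, and $w_i\Delta_iF_j\ge0$ for $i\neq j$. Computing $\Delta_i\Delta_jr$ in both orders gives $(\Delta_i\Delta_jr)^2=4(w_i\Delta_iF_j)(w_j\Delta_jF_i)$. By AM--GM,
\begin{equation}\label{eq:amgm}
|\Delta_i\Delta_jr|\le w_i\Delta_iF_j+w_j\Delta_jF_i .
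\end{equation}

\textbf{(Step 2: averaging over faces.)} Let $f$ be the density of $N(0,\Sigma)$, for some $\Sigma\succ0$ chosen below. Put $\sigma_j=\Sigma_{jj}^{1/2}$ and $\|v\|_{\Sigma^{-1}}^2=v^\T\Sigma^{-1}v$. For a function $h$ on the cube that does not depend on $x_i$ or $x_j$, let
\[
\Lambda_{ij}[h]=\int_{\{y_i=y_j=0\}}h(\sign y)\,f(y).
\]
(For $d=2$ this means $h\cdot f(0)$.) The number $\Lambda_{ij}[1]$ is a bivariate Gaussian density at the origin, so it is at least $1/(2\pi\sigma_i\sigma_j)$.

On $\{y_j=0\}$, the function $f$ is $1/(\sqrt{2\pi}\sigma_j)$ times a centered Gaussian density. The inverse covariance of that density is $\Sigma^{-1}$ with row and column $j$ deleted. Lemma~\ref{lem:gauss} thus gives, for each $j$,
\[
\sum_{i:\,i\ne j}\Lambda_{ij}[w_i\Delta_iF_j]\le\frac{\|w-w_je_j\|_{\Sigma^{-1}}}{2\pi\sigma_j}.
\]
Apply $\Lambda_{ij}$ to \eqref{eq:face}, sum over $i<j$, and use \eqref{eq:amgm}. The result is
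\begin{equation}\label{eq:avg}
2\gamma\sum_{i\ne j}\frac1{\sigma_i\sigma_j}\le\sum_j\frac1{\sigma_j}\int\|w-w_je_j\|_{\Sigma^{-1}}\,d|\mu| ,
\end{equation}
where the sum on the left runs over ordered pairs.

\textbf{(Step 3: choosing the covariance.)} Write $M=M_\mu$. Each $M_{jj}$ is positive, since otherwise $w_j=0$ almost everywhere and \eqref{eq:face} fails. Set
\[
A=M^{1/2},\qquad D=\frac{\operatorname{diag}(M_{11},\dots,M_{dd})}{\sqrt{\tr M}},\qquad\Sigma=A+D,\qquad N=\tr\Sigma=\tr M^{1/2}+\sqrt{\tr M}.
\]
For $|\mu|$-almost every $w$, the vector $w$ lies in the range of $A$. With $A^+$ the pseudoinverse, such $w$ satisfy
\[
\|w-w_je_j\|_{\Sigma^{-1}}^2=\sup_{z}\bigl[(2z^\T w-z^\T Az)+(-2z_jw_j-z^\T Dz)\bigr]\le w^\T A^+w+\frac{w_j^2}{D_{jj}} .
\]
The right side integrates to $\tr(A^+M)+M_{jj}/D_{jj}=N$. By Cauchy--Schwarz, each integral in \eqref{eq:avg} is at most $\sqrt{\|\mu\|N}$.

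\textbf{(Step 4: conclusion.)} We claim that
\[
\Bigl(\sum_{i\ne j}\frac1{\sigma_i\sigma_j}\Bigr)\sum_l\sigma_l\ \ge\ d(d-1)\sum_i\frac1{\sigma_i}.
\]
The terms with $l\in\{i,j\}$ contribute $2(d-1)\sum_i\sigma_i^{-1}$. The others contribute at least $(d-1)(d-2)\sum_i\sigma_i^{-1}$, because $\sigma_l/\sigma_j+\sigma_j/\sigma_l\ge2$. This proves the claim. Since $\sum_l\sigma_l\le\sqrt{dN}$, inequality \eqref{eq:avg} now yields $2\gamma d(d-1)/\sqrt{dN}\le\sqrt{\|\mu\|N}$, which is the theorem.
\end{proof}

In particular, a nearly optimal network cannot concentrate its weights near a small subspace.

\begin{corollary}
Suppose $\mu$ represents a function with margin $\gamma$, and $\|\mu\|\le K\gamma d$. Then the trace-one matrix $M_\mu/\|\mu\|$ has at least $d/(16K^2)$ eigenvalues that are at least $1/(16K^2d)$.
\end{corollary}
\begin{proof}
The eigenvalues $\lambda_i$ satisfy $\sum_i\sqrt{\lambda_i}\ge1$, so Theorem~\ref{thm:nuc} gives $\sum_i\sqrt{\lambda_i}\ge\sqrt d/(2K)$. Those below $1/(16K^2d)$ contribute at most $\sqrt d/(4K)$. If $n$ others remain, they contribute at most $\sqrt n$.
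\end{proof}

\begin{remark}
It matters that every vertex is fit. For any fixed positive mean squared error, a sawtooth in $x_1+\dots+x_d$ truncated to $O(\sqrt d)$ teeth is accurate enough and has \Rn{} $O(d)$.
\end{remark}

\subsection{Existence of an exact $k$-index interpolant with \Rn{} $O(d^{3/2}/\sqrt k)$}

We split the coordinates into $k$ blocks and expand parity in complex exponentials of the block sums. As in Barron's argument \cite{barron}, each exponential is a ridge function, but it oscillates across the whole domain and is too expensive. Averaging over small dilations of its frequency localizes it. To keep the interpolation exact, we need an expansion that remains valid under such dilations. The next lemma, proved in Appendix~\ref{app:trade}, provides one at a cost only \emph{quadratic} in the dilation. This is the source of the factor $\sqrt k$.

\begin{lemma}\label{lem:dilate}
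Let $m\ge1$ and $\omega_l=\pi l/m$. There are functions $c_{-m},\dots,c_m$, holomorphic on the disc $|\tau|<1/(8m)$, such that on this disc
\[
\sum_{l=-m}^mc_l(\tau)\,e^{\I(1+\tau)\omega_lz}=(-1)^z\quad\text{for }z=0,\dots,m,\qquad\sum_{l=-m}^m|c_l(\tau)|\le1+12m^2|\tau|^2 .
\]
\end{lemma}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Multiplying an exact interpolant by $1-\epsilon$ makes it feasible for \eqref{evp}, so assume $\epsilon=0$. Let $m=\lceil d/k\rceil$ and partition $[d]$ into blocks $B_1,\dots,B_k$ of size at most $m$. Put $z_j(x)=\sum_{i\in B_j}(1-x_i)/2$. On the cube, $z_j\in\{0,\dots,m\}$ and $\chi=\prod_j(-1)^{z_j}$.

Let $\delta=1/(8m\sqrt k)$. For $\ell\in\{-m,\dots,m\}^k$ and complex $|s|<1$, define
\[
C_\ell(s)=\prod_{j=1}^kc_{\ell_j}(\delta s),\qquad u_\ell(x)=\sum_{j=1}^k\omega_{\ell_j}z_j(x).
\]
Each $u_\ell$ is affine, with gradient of length at most $\pi\sqrt d/2$. Multiplying $k$ copies of Lemma~\ref{lem:dilate} gives
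\begin{equation}\label{eq:tensor}
\chi(x)=\sum_\ell C_\ell(s)\,e^{\I(1+\delta s)u_\ell(x)}\quad(x\in\cube),\qquad\sum_\ell|C_\ell(s)|\le\Bigl(1+\frac{12}{64k}\Bigr)^k\le2 .
\end{equation}
Fix a smooth real function $\eta$, supported in $[-\frac12,\frac12]$, with integral one. Set
\[
\psi_\ell(u)=\int_\R\eta(s)C_\ell(s)e^{\I(1+\delta s)u}\,ds,\qquad g(x)=\sum_\ell\operatorname{Re}\psi_\ell(u_\ell(x)).
\]
The function $g$ depends only on $z_1,\dots,z_k$, so it is $k$-index. By \eqref{eq:tensor}, it equals $\chi$ on the cube.

To bound its norm, let $\Phi_\ell(s)=\eta(s)(1+\delta s)^2C_\ell(s)$. Then $|\psi_\ell''(u)|=|\int\Phi_\ell(s)e^{\I\delta su}\,ds|$. Two integrations by parts give
\[
|\psi_\ell''(u)|\le\frac{\|\Phi_\ell-\Phi_\ell''\|_{L^1}}{1+\delta^2u^2}.
\]
Cauchy's formula on circles of radius $1/4$, together with \eqref{eq:tensor}, shows that $\sum_\ell|C_\ell^{(n)}(s)|\le2\cdot n!\,4^n$ for $|s|\le1/2$. Hence $\sum_\ell\|\Phi_\ell-\Phi_\ell''\|_{L^1}$ is at most an absolute constant, and $\sum_\ell\int|\psi_\ell''|=O(1/\delta)$. By \eqref{eq:ridge} and $m\le2d/k$, we conclude that $\rn g=O(\sqrt d/\delta)=O(d^{3/2}/\sqrt k)$.
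\end{proof}

\subsection{The sawtooth is an optimal ridge interpolant}\label{ssec:ridge}

For $k=1$ we can identify the constant.

\begin{proposition}\label{prop:ridge}
$R_1(d,\epsilon)=2(1-\epsilon)(d-1)\sqrt d$.
\end{proposition}
\begin{proof}
Interpolate $(1-\epsilon)\chi$ piecewise linearly as a function of $x_1+\dots+x_d$. This uses $d-1$ neurons, each of cost $2(1-\epsilon)\sqrt d$.

Conversely, by Lemma~\ref{lem:proj} and because $r_{w,b}-r_{-w,-b}$ is affine, we may assume that all neurons share one unit weight $w$. Permuting and negating coordinates changes $\chi$ by at most a sign, so assume $0\le w_1\le\dots\le w_d$. For $j=2,\dots,d$, let $x^{(j)}$ have coordinates $+1$ before position $j$ and $-1$ from position $j$ on. In \eqref{eq:trap}, the indicators for $\Delta_1\Delta_jr_{w,b}(x^{(j)})$ confine $t$ to disjoint intervals as $j$ varies. Therefore
\[
\sum_{j=2}^d|\Delta_1\Delta_jr_{w,b}(x^{(j)})|\le2w_1\le2/\sqrt d .
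\]
Summing \eqref{eq:face} over these faces gives $4(1-\epsilon)(d-1)\le2\|\mu\|/\sqrt d$.
\end{proof}

\section{Solutions to the variational problem are isotropic and exponentially wide}\label{sec:exact}

We now drop the constraint on dimension. Let $\beta\in\{0,1\}$ be the remainder of $d$ modulo $2$, and put
\[
p=2^{-(d-2)}\binom{d-2}{\lfloor d/2\rfloor-1},\qquad\text{so that}\qquad R^\star=\frac{2\sqrt d}{p}.
\]
Stirling's formula gives $R^\star=(\sqrt{2\pi}+o(1))d$.

\subsection{The neurons most correlated with parity}

The first lemma replaces the correlation bound $8/d$ of \cite{ahs} by the sharp one. The second describes the Fourier spectrum of the extremal neurons. Both are proved in Appendix~\ref{app:exact}.

\begin{lemma}\label{lem:corr}
For all $w$ and $b$, we have $|\langle r_{w,b},\chi\rangle|\le\frac p2\min_i|w_i|$. If $\|w\|_2=1$, then $|\langle r_{w,b},\chi\rangle|\le1/R^\star$, with equality if and only if $\sqrt d\,w\in\cube$ and $\sqrt d\,b=\pm\beta$.
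\end{lemma}

\begin{lemma}\label{lem:fourier}
Let $h_j$ be the Fourier coefficient of $|x_1+\dots+x_d+\beta|$ on a set of size $j$. Then $|h_d|=p$. For $2\le j\le d$, we have $h_j=0$ if and only if $d$ is even and $j$ is odd.
\end{lemma}

For $\alpha\colon\cube\to\R$, define a network on $\Omega$ by
\[
G_\alpha(x)=\frac1{h_d}\,\E_s\bigl[\alpha(s)\chi(s)\,|s^\T x+\beta|\bigr],
\]
where $s$ is uniform on $\cube$. We have $|t|=2\max\{t,0\}-t$, and on the cube $|s^\T x+\beta|=\sum_Sh_{|S|}\chi_S(s)\chi_S(x)$. Consequently
\begin{equation}\label{eq:G}
\rn{G_\alpha}\le R^\star\,\E|\alpha|,\qquad\widehat{G_\alpha}(S)=\frac{h_{|S|}}{h_d}\,\hat\alpha([d]\setminus S).
\end{equation}
Let $L_\alpha=\sum_{|S|\le1}\widehat{G_\alpha}(S)\chi_S$, an affine function.

\subsection{All solutions}

\begin{theorem}\label{thm:exact}
Let $d\ge2$, $\epsilon\in[0,1)$, and $\gamma=1-\epsilon$.
\begin{enumerate}
\item[(i)] The value of \eqref{evp} is $\gamma R^\star$.
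\item[(ii)] Its solutions are exactly the functions $\gamma(G_\alpha-L_\alpha)$, where
\[
\alpha(s)=1+\chi(s)(u_0+u^\T s)
\]
is nonnegative on the cube, $u_0\in\R$, $u\in\R^d$, and $u=0$ if $d$ is even.
\item[(iii)] A network that equals a solution on $\Omega$, up to an affine function, has at least $2^{d-2}$ neurons.
\item[(iv)] If $d\ge4$ and $\mu$ is an optimal representation of a solution, then $M_\mu=(\|\mu\|/d)I$. In particular, no solution is $(d-1)$-index.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose $\mu$ represents a feasible $g$. Parity is orthogonal to affine functions, so Lemma~\ref{lem:corr} gives
\begin{equation}\label{eq:dual}
\gamma\le\langle g,\chi\rangle=\int\langle r_{w,b},\chi\rangle\,d\mu\le\|\mu\|/R^\star .
\end{equation}
Now take $\alpha$ as in (ii), for example $\alpha\equiv1$. Then $\E|\alpha|=1$, and $\hat\alpha$ vanishes on sets of size $1,\dots,d-2$. By \eqref{eq:G}, $G_\alpha-L_\alpha$ equals $\chi$ on the cube and has norm at most $R^\star$. This proves (i) and shows that the functions in (ii) are solutions.

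Conversely, let $g$ be a solution and $\mu$ an optimal representation. Both inequalities in \eqref{eq:dual} are then equalities. The first forces $g=\gamma\chi$ on the cube. The second forces $\mu$ to be supported on the extremal neurons of Lemma~\ref{lem:corr}, each weighted with the sign of its correlation with $\chi$. Up to an affine function, each such neuron is $|s^\T x+\beta|/(2\sqrt d)$ for some $s\in\cube$, and its correlation has the sign of $\chi(s)h_d$. Hence $g-\gamma G_\alpha$ is affine for some $\alpha\ge0$. When $d$ is even, $s$ and $-s$ give the same term, so we take $\alpha$ to be even.

Compare Fourier coefficients using \eqref{eq:G} and Lemma~\ref{lem:fourier}. We get $\hat\alpha(\emptyset)=1$ and $\hat\alpha(T)=0$ for $1\le|T|\le d-2$. When $d$ is even, all coefficients of odd degree vanish because $\alpha$ is even. Thus $\alpha$ has the stated form. The affine part of $g$ is determined by the values on the cube, which proves (ii).

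For (iii), first let $d$ be odd. The function $\alpha$ has average $1$ on every two-dimensional face, so it is nonzero at $2^{d-2}$ or more vertices $s$. These give distinct hyperplanes $\{s^\T x+1=0\}$. If $d$ is even, then $\alpha=1+u_0\chi$ is nonzero on at least half of the cube, which gives at least $2^{d-2}$ distinct hyperplanes $\{s^\T x=0\}$. In either case each hyperplane meets the interior of $\Omega$, and $g$ is not differentiable at its generic points there. So each must be the hyperplane of some neuron.

For (iv), the construction of $\alpha$ from $\mu$ involves no cancellation, so $M_\mu=(\|\mu\|/d)\,\E_s[\alpha(s)ss^\T]$. When $d\ge4$, the degree-two coefficients of $\alpha$ vanish and this expectation is $I$. The last claim follows from Lemma~\ref{lem:proj}.
\end{proof}

\begin{remark}
For even $d$, the bound in (iii) is attained by $\alpha=1\pm\chi$. The condition $d\ge4$ in (iv) is needed, since $R^\star=2(d-1)\sqrt d$ for $d=2,3$, so a ridge function is then optimal.
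\end{remark}

\subsection{Exact recovery requires $\Theta(d2^d)$ samples}

It is shown in \cite{ahs} that $O(d^3)$ random examples suffice for a fixed small mean squared error, after clipping. Recovering the real values of parity exactly is much harder.

\begin{corollary}\label{cor:recover}
Let $X\subseteq\cube$. Suppose that $d$ is odd and $X$ omits a vertex, or that $d$ is even and $X$ omits an antipodal pair. Then no minimum-\Rn{} interpolant of $\chi$ on $X$ equals $\chi$ on the whole cube.
\end{corollary}
\begin{proof}
Let $E$ be the omitted vertex or pair, and let $f_t=\chi\cdot(1-t\one_E)$. This function agrees with $\chi$ on $X$, and it is even when $d$ is even. Define $\alpha_t$ by $\hat\alpha_t([d]\setminus S)=h_d\hat f_t(S)/h_{|S|}$ whenever $|S|\ge2$ and $h_{|S|}\ne0$, with all other coefficients zero. By \eqref{eq:G} and Lemma~\ref{lem:fourier}, $G_{\alpha_t}-f_t$ is affine on the cube.

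Since $\alpha_0\equiv1$, we have $\alpha_t>0$ for small $t>0$. Then $\E|\alpha_t|=\hat f_t([d])=1-t|E|2^{-d}<1$. The optimal value on $X$ is therefore below $R^\star$, whereas every function equal to $\chi$ on the cube has norm at least $R^\star$.
\end{proof}

By the coupon collector theorem, $\Theta(d2^d)$ uniform samples are thus necessary and sufficient for exact recovery with constant probability.

\section{Generality of the lower bound technique}\label{sec:general}

We give two further uses of Theorem~\ref{thm:nuc}, both proved in Appendix~\ref{app:general}. For the first, consider finite networks $\sum_ja_jr_{w_j,b_j}$ plus a free affine function, and let $W$ have rows $w_j^\T$. Write $\|W\|_{S_\kappa}$ for the $\ell_\kappa$ (quasi-)norm of its singular values.

\begin{corollary}\label{cor:schatten}
For $0<\kappa\le2$, the infimum of $\|a\|_2\|W\|_{S_\kappa}$ over networks interpolating parity is $\Theta\bigl(d^{1/2+1/\max\{\kappa,1\}}\bigr)$. Over matrices $W$ of rank one it is $2(d-1)\sqrt d$.
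\end{corollary}

Weight decay with $L-1$ linear layers before the ReLU corresponds to $\kappa=2/(L-1)$ \cite{pow}. So a single extra linear layer reduces the advantage of using many directions from a factor of order $\sqrt d$ to a constant.

The second use concerns the cosine datasets of \cite[Section~5]{ahs}. For constant $\epsilon$, that paper constructs approximations of \Rn{} $\tilde O(\sqrt d/\rho)$, and it proves a lower bound only for ridge functions. We show that the construction is optimal up to logarithmic factors among all functions.

\begin{corollary}\label{cor:cos}
Let $d$ be even, let $1\le q\le\sqrt d/4$ be an integer, and put $\rho=4q/\sqrt d$. Let $f(x)=\cos\bigl(\frac{\pi}{2q}\sum_ix_i\bigr)$. If $|g-f|\le\epsilon<1$ on $\cube$, then $\rn g\ge\frac32(1-\epsilon)\sqrt d/\rho$.
\end{corollary}

\section{Conclusion and future work}

The cost of fitting parity is now known up to absolute constants at every intrinsic dimension, and exactly at the two extremes. We do not know the sharp constant for $1<k<d$, or the analogous trade-off for cosines. Width is also only partly understood. Exact minimizers need $2^{d-2}$ neurons, while $O(d^{3/2})$ neurons give constant error at \Rn{} $O(d)$ \cite{ahs}. It would be interesting to know whether polynomial width allows \emph{exact} interpolation at \Rn{} $O(d)$.

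\begin{thebibliography}{99}
\bibitem{ahs} N.~Ardeshir, D.~Hsu, and C.~Sanford. Intrinsic dimensionality and generalization properties of the $\mathcal R$-norm inductive bias. \emph{COLT}, 2023. arXiv:2206.05317.
\bibitem{bach} F.~Bach. Breaking the curse of dimensionality with convex neural networks. \emph{JMLR}, 18, 2017.
\bibitem{barron} A.~R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans.\ Inform.\ Theory}, 39, 1993.
\bibitem{census} M.~Daga and S.~P. Ramu. Which functions do neural networks get wrong? A census of small networks on Boolean functions. arXiv:2612.44259.
\bibitem{erdos} P.~Erd\H{o}s. On a lemma of Littlewood and Offord. \emph{Bull.\ Amer.\ Math.\ Soc.}, 51, 1945.
\bibitem{klein} O.~Klein. Slicing all edges of an $n$-cube requires $n^{2/3}$ hyperplanes. \emph{FOCS}, 2023.
\bibitem{morwani} D.~Morwani, B.~L. Edelman, C.-A. Oncescu, R.~Zhao, and S.~Kakade. Feature emergence via margin maximization: case studies in algebraic tasks. arXiv:2311.07568.
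\bibitem{oneil} P.~E. O'Neil. Hyperplane cuts of an $n$-cube. \emph{Discrete Math.}, 1, 1971.
\bibitem{owss} G.~Ongie, R.~Willett, D.~Soudry, and N.~Srebro. A function space view of bounded norm infinite width ReLU nets: the multivariate case. \emph{ICLR}, 2020.
\bibitem{pow} S.~Parkinson, G.~Ongie, and R.~Willett. ReLU neural networks with linear layers are biased towards single- and multi-index models. arXiv:2305.15598.
\bibitem{sess} P.~Savarese, I.~Evron, D.~Soudry, and N.~Srebro. How do infinite width bounded norm networks look in function space? \emph{COLT}, 2019.
\bibitem{slice} Slicing the hypercube requires $n^{1-o(1)}$ hyperplanes. Preprint, arXiv:2612.14138.
\bibitem{yy} G.~Yehuda and A.~Yehudayoff. Slicing the hypercube is not easy. Preprint, 2021.
\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:trade}}\label{app:trade}

\begin{proof}[Proof of Lemma~\ref{lem:dilate}]
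Every complex function on $\mathbb Z/2m\mathbb Z$ has a unique expansion in the characters $\xi_l(z)=e^{\I\omega_lz}$, $-m<l\le m$. Let $\|\cdot\|$ be the $\ell_1$ norm of the coefficients. This norm is submultiplicative under pointwise products.

Let $\zeta(z)$ be the cyclic distance from $z$ to $0$. With $J=\{0,\dots,m-1\}$, we have $m-\zeta(z)=|J\cap(J+z)|$, an autocorrelation. So the coefficients of $m-\zeta$ are nonnegative. They sum to $m$, and the constant one is $m/2$. It follows that $\|\zeta\|=m$.

Define a linear operator by $T_\tau\xi_l=\xi_l\exp(\I\tau\omega_l\zeta)$. For $|\tau|<1/(8m)$, expanding the exponential gives
\[
\|T_\tau-I\|\le e^{\pi m|\tau|}-1\le e^{\pi/8}-1<\tfrac12 .
\]
Hence $T_\tau^{-1}$ exists, is holomorphic in $\tau$, and has norm at most $2$. The function $\theta_\tau=\xi_m\cdot(1-\cos(\pi\tau\zeta))$ satisfies
\[
\|\theta_\tau\|\le\cosh(\pi m|\tau|)-1\le6m^2|\tau|^2 .
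\]
Write $T_\tau^{-1}\theta_\tau=\sum_lb_l(\tau)\xi_l$. The $b_l$ are holomorphic and $\sum_l|b_l(\tau)|\le12m^2|\tau|^2$. For $z\in\{0,\dots,m\}$ we have $\zeta(z)=z$, and so
\[
\sum_{-m<l\le m}b_l(\tau)e^{\I(1+\tau)\omega_lz}=(-1)^z(1-\cos\pi\tau z).
\]
Also $\frac12e^{\I(1+\tau)\pi z}+\frac12e^{-\I(1+\tau)\pi z}=(-1)^z\cos\pi\tau z$. Take $c_{-m}=\frac12$, $c_m=b_m+\frac12$, and $c_l=b_l$ for $|l|<m$.
\end{proof}

\section{Proofs for Section~\ref{sec:exact}}\label{app:exact}

We use the following theorem of Erd\H{o}s \cite{erdos}. If $|v_1|,\dots,|v_n|\ge c>0$, then at most $\binom n{\lfloor n/2\rfloor}$ of the $2^n$ sums $\sum_l\pm v_l$ lie in any open interval of length $2c$. As there are finitely many sums, the same holds for half-open intervals. Below, $Z=x_3+\dots+x_d$. Its most likely values are $\pm\beta$, each of probability $p$.

\begin{proof}[Proof of Lemma~\ref{lem:corr}]
Reorder the coordinates so that $|w_1|\le\dots\le|w_d|$. We have
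\begin{equation}\label{eq:corr}
\langle r_{w,b},\chi\rangle=\tfrac14\,\E\bigl[x_3\cdots x_d\,\Delta_1\Delta_2r_{w,b}(x)\bigr].
\end{equation}
This is zero if $w_1=0$. Otherwise use \eqref{eq:trap} with $(i,j)=(1,2)$. For each $t$, the theorem of Erd\H{o}s with $c=|w_2|$ bounds the expectation of the indicator by $p$. Hence $|\langle r_{w,b},\chi\rangle|\le\frac14\cdot2|w_1|p$.

For a unit vector, $|w_1|\le1/\sqrt d$, with equality only if $\sqrt d\,w\in\cube$. In that case negate coordinates so that all $w_i=1/\sqrt d$, and put $b'=\sqrt d\,b$. Then \eqref{eq:corr} becomes
\[
\frac1{4\sqrt d}\,\E\bigl[x_3\cdots x_d\max\{2-|Z+b'|,0\}\bigr].
\]
As a function of $b'$, this is linear between consecutive integers congruent to $d$ modulo $2$. At those integers it equals $\pm\Pr[Z=-b']/(2\sqrt d)$, with alternating signs. Its absolute value therefore reaches $p/(2\sqrt d)$ exactly at $b'=\pm\beta$.
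\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fourier}]
Since $Z+\beta$ is even, $\Delta_1\Delta_2|x_1+x_2+Z+\beta|=4\cdot\one\{Z=-\beta\}$. Thus $h_{|T|+2}=\E[\chi_T\one\{Z=-\beta\}]$ for $T\subseteq\{3,\dots,d\}$. With $n=d-2$, we obtain
\[
\sum_{j=0}^n\binom njh_{j+2}\,t^j=\E\Bigl[\one\{Z=-\beta\}\prod_{l\ge3}(1+tx_l)\Bigr]=p\,(1-t^2)^{\lfloor n/2\rfloor}(1-t)^\beta .
\]
Both claims follow by reading off coefficients.
\end{proof}

\section{Proofs for Section~\ref{sec:general}}\label{app:general}

\begin{proof}[Proof of Corollary~\ref{cor:schatten}]
For each $a_j\ne0$, place mass $\sign(a_j)a_j^2$ at $(w_j,b_j)/|a_j|$. The resulting measure computes the same network and satisfies $\|\mu\|\le\|a\|_2^2$ and $M_\mu\preceq W^\T W$. Theorem~\ref{thm:nuc} and $\|W\|_{S_2}\le\|W\|_{S_1}$ give $\|a\|_2\|W\|_{S_1}\ge(d-1)\sqrt d$. The lower bound follows, since $\|W\|_{S_1}\le d^{1-1/\max\{\kappa,1\}}\|W\|_{S_\kappa}$.

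For the upper bounds, rescale each neuron so that $|a_j|=\|w_j\|_2$. The solution with $\alpha\equiv1$ then has $\|a\|_2^2=R^\star$ and $W^\T W=(R^\star/d)I$, so its cost is $R^\star d^{1/\kappa-1/2}$. The sawtooth has cost $2(d-1)\sqrt d$ for every $\kappa$. Finally, if $W$ has rank one, then $\|a\|_2\|W\|_{S_\kappa}\ge\sum_j|a_j|\|w_j\|_2$. This sum is at least the \Rn{} of the network's nonlinear part, and the proof of Proposition~\ref{prop:ridge} bounds it below by $2(d-1)\sqrt d$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cos}]
Averaging over permutations of the coordinates preserves the approximation and does not increase the norm. So assume that $g$ is represented by a permutation-invariant $\mu$, and let $R=\|\mu\|$. Then $M_\mu$ has trace $R$. On the orthogonal complement of the all-ones vector it is a multiple of the identity, with eigenvalue at most $R/(d-1)$.

Let $n=\lfloor d/q\rfloor-2$. Since $d/q\ge16q$, we have $n\ge q$ and $n-1\ge3d/(4q)$. Let the columns of $B\in\{0,1\}^{d\times n}$ indicate disjoint blocks of size $q$. At least $2q$ coordinates lie outside the blocks. Choose $0\le a<2q$ with $2a\equiv d\pmod{4q}$. Let $x^0$ be zero on the blocks, $-1$ on $a$ of the remaining coordinates, and $+1$ on the rest.

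For $z\in\{\pm1\}^n$, the coordinates of $Bz+x^0$ sum to $d-2a-2q\,|\{i:z_i=-1\}|$. Hence $f(Bz+x^0)=z_1\cdots z_n$, and $z\mapsto g(Bz+x^0)$ has margin $1-\epsilon$ for $n$-bit parity. Up to an affine function, it equals $g_{\mu'}$, where $\mu'$ is the image of $\mu$ under $(w,b)\mapsto(B^\T w,\,b+w^\T x^0)$. This measure satisfies $\|\mu'\|\le R$ and $M_{\mu'}\preceq B^\T M_\mu B$.

We have $B^\T B=qI$, and $B$ maps vectors with zero sum to vectors with zero sum. So the largest eigenvalue of $B^\T M_\mu B$ is at most $Rq$, and the others are at most $Rq/(d-1)\le R/(n-1)$. It follows that
\[
\sqrt{\tr M_{\mu'}}\le\tr M_{\mu'}^{1/2}\le\sqrt R\,\bigl(\sqrt q+\sqrt{n-1}\bigr)\le2\sqrt{Rn}.
\]
Theorem~\ref{thm:nuc} in dimension $n$ gives $4R\sqrt n\ge2(1-\epsilon)(n-1)\sqrt n$. Therefore $R\ge\frac38(1-\epsilon)d/q=\frac32(1-\epsilon)\sqrt d/\rho$.
\end{proof}

\end{document}
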